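# On the Number of Parameters of Adaptive Pattern Classifiers with Reliable Stationary Points

Claude

*Autonomous unpublished manuscript*

*Abstract*—**This paper determines, to leading order, how many adjustable parameters a learning rule needs in order that all of its stationary points classify well under general pattern distributions. The rules considered compute each correction from a single pattern. They are assumed to be regular, that is, to satisfy a continuity condition and a fixed-point condition; the latter holds, for example, when the risk is always unimodal or the parameters are confined to a compact convex set. For $n$-dimensional patterns, every regular rule with fewer than $n(n+1)/2$ parameters has a stationary point with error rate at least $1/2-\eta$ under some distribution for which a hyperplane has error rate at most $\eta$, however small $\eta$ is. The discriminant function may be nonlinear, and the correction need not be a gradient. Conversely, a regular rule with $n(n+1)/2+2(n+1)$ parameters is constructed whose stationary points all have at most about $2(n+1)$ times the error rate of the best hyperplane. Essentially the same factor bounds its long-run error frequency under every distribution.**

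*Index Terms*—**Adaptive pattern classifier, learning of learning rules, lower bound, minimum-error-rate criterion, nonseparable pattern distribution, stationary point.**

## I. Introduction

In the probabilistic-descent method of Amari [1], each pattern produces a small correction of the parameters, and the theory locates the result of learning among the points where the average correction vanishes. Three matters are left open at the end of [1]: the approximation of the minimum-error-rate criterion, the assumption that the risk is unimodal, and the learning of the matrix by which the corrections are multiplied. We shall connect them by asking whether the loss, or more generally the correction, can be designed so that every stationary point is a good classifier under every distribution.

Convex losses are known to be limited in this respect. Ben-David *et al.* [2] and Long and Servedio [3] showed that the hyperplane minimizing a convex loss of the margin may be worse than the best one by an unbounded factor. Daniely *et al.* [4] obtained related bounds for kernels and feature maps. On the other hand, Diakonikolas *et al.* [5] gave a nonconvex loss whose stationary points are good, up to sign, when the patterns have a well-behaved distribution. Lower bounds on the dimension of convex losses appear in [6]–[8]. Those of [8] are topological, and are linear in $n$ for hyperplanes.

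We shall treat arbitrary discriminant functions and arbitrary corrections, subject to the regularity conditions of Section II. For such rules the required number of parameters is $n^2/2+O(n)$, the size of a symmetric matrix. With fewer than $n(n+1)/2$ parameters, a stationary point may be hardly better than guessing even though the patterns are nearly separable. If the risk is unimodal for all distributions, this point is its global minimum.

We then show that a weight vector together with one learned symmetric matrix is sufficient. The resulting rule loses a factor of about $2(n+1)$ against the best hyperplane, both at its stationary points and along its actual trajectory. A factor of order $n$ has long been available to batch algorithms that store the sample [9]. For the perceptron [10], and for cutting-plane learners [11] restarted after each inconsistency, the standard bounds have factors of order $1/\rho$ and at least $n\log(1/\rho)$, respectively, where $\rho$ is the margin. The present factor does not depend on $\rho$.

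## II. Learning Rules and Their Stationary Points

Put $d=n+1$ and $D=n(n+1)/2$. A pattern $x\in\mathbb R^n$ has a class $y=\pm1$. We write $z=(x,y)$ and $X=(1,x_1,\dots,x_n)^T$, and number the components of vectors in $\mathbb R^d$ from $0$ to $n$. Let $\mathcal P$ be the set of continuous, strictly positive probability densities on $\mathcal Z=[-1,1]^n\times\{\pm1\}$, with the uniform norm.

A *learning rule with $k\ge1$ parameters* consists of a nonempty set $\Omega\subset\mathbb R^k$, a discriminant function $g(x,\Theta)$ measurable in $x$, and a learning function $H(z,\Theta)\in\mathbb R^k$ integrable over $\mathcal Z$. When $z$ is presented, the parameter $\Theta\in\Omega$ is changed by

$$\delta\Theta=\epsilon H(z,\Theta).\tag{1}$$

Auxiliary variables, such as adjustable gains, count as parameters. The average correction is $\bar H(\Theta;p)=\int H(z,\Theta)p(z)\,dz$, and $\Theta$ is *stationary* for $p$ when $\bar H(\Theta;p)=0$. We compare the two error rates

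$$e(\Theta;p)=\Pr\{y\,g(x,\Theta)\le0\},\qquad e_\rho(p)=\inf_{|v|=1}\Pr\{y\,v\cdot X\le\rho\}.$$

Thus $e_0$ is the error rate of the best hyperplane, and $e_0\le e_\rho$ for $\rho\ge0$.

A rule without stationary points would meet our requirement vacuously, so a condition ensuring their existence is needed. We call a rule *regular* when it has the following two properties.

**(R1)** $\bar H$ is continuous on $\Omega\times\mathcal P$.

**(R2)** For every continuous family $p_a\in\mathcal P$ indexed by a finite-dimensional closed cube $T$, and every continuous map $\tau:\Omega\to T$, some $\Theta$ is stationary for $p_{\tau(\Theta)}$.

*Lemma 1:* A rule satisfying (R1) is regular in either of the following cases.

a) $\Omega=\mathbb R^k$ and $\bar H=-C\nabla R$, where $C$ is positive definite and $R(\Theta;p)$ is the average of an integrable loss. For every $p\in\mathcal P$, the risk $R$ has exactly one stationary point, which is its global minimum.

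b) For each compact $\mathcal Q\subset\mathcal P$ there is a nonempty compact convex set $\Omega_0\subset\Omega$ such that $\nu\cdot\bar H(\Theta;p)\le0$ whenever $p\in\mathcal Q$, $\Theta\in\Omega_0$, and $\nu$ is an outer normal of $\Omega_0$ at $\Theta$.

*Proof:* In case a), $R$ is jointly continuous by (R1). On any sphere around the minimizer $\Theta^*(p)$, the risk is strictly greater than at the center. This persists for $p'$ near $p$, so $\Theta^*(p')$ lies inside the sphere. Hence $\Theta^*$ is continuous. Brouwer's theorem, applied to $a\mapsto\tau(\Theta^*(p_a))$, gives (R2).

In case b), put $F(\Theta)=\bar H(\Theta;p_{\tau(\Theta)})$, and map each $\Theta\in\Omega_0$ to the point of $\Omega_0$ nearest to $\Theta+F(\Theta)$. At a fixed point, $F(\Theta)$ is an outer normal. Therefore $|F(\Theta)|^2\le0$. ∎

Case a) is the assumption used in [1], imposed for all distributions. Case b) includes rules that keep $\Theta$ in a compact convex set, and bounded corrections supplemented by weight decay.

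The linear distance-loss rule of [1] is singular where the normal vector of the hyperplane vanishes, but it can be examined directly. Its correction is zero on correctly classified patterns. If $W\ne0$ is stationary for $p$, it is therefore also stationary for the density proportional to $p\exp\{-L\max(0,yW\cdot X)\}$. As $L\to\infty$, the error rate of $W$ tends to one and that of $-W$ tends to zero.

## III. Lower Bound on the Number of Parameters

*Theorem 1:* Let a regular rule have $k<n(n+1)/2$ parameters. Let $0<\eta<1/2$ and $\rho=(\eta/(6d))^{d^4}$. Then there are $p\in\mathcal P$ and a point $\Theta$ stationary for $p$ such that

$$e_\rho(p)\le\eta,\qquad e(\Theta;p)\ge\tfrac12-\eta.\tag{2}$$

The margin $\rho$ does not depend on the rule, so the theorem also covers rules designed with knowledge of $\eta$ and $\rho$.

Throughout this section we suppose that no stationary pair $(\Theta,p)$ satisfies (2). We shall introduce distributions with $D$ shape coordinates, and show that a single $\Theta$ cannot be stationary at all values of any one coordinate. A dimension argument will then contradict (R2).

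### Test Distributions

Put

$$N=(9k/\eta^2)^k,\qquad \kappa=\frac{\eta^4}{768n},\qquad \gamma=\frac{\kappa}{9N^d}.$$

With $\Lambda=6d/\eta$, we have $18/\kappa\le\Lambda^4$ and $N\le\Lambda^{2k}$. Since $4d+2kdn\le4d+n^2d^2\le d^4$, it follows that

$$2\rho\le\kappa(\gamma/2)^n.\tag{3}$$

Let $T=[0,1/2]^D$, with points $a=(a_{ij})_{0\le j<i\le n}$. Let $\xi_0=1$, and let $\xi_1,\dots,\xi_n$ be independent with density $1-|\xi|$ on $[-1,1]$. Define

$$x_i=\gamma^i\xi_i+\sum_{j<i}a_{ij}\gamma^j\xi_j\qquad(1\le i\le n).$$

Then $|x_i|\le1$. Let $y$ be an independent fair sign, let $q_a$ be the density of $(x,y)$, and put

$$p_a=(1-\eta^2/4)\,q_a+(\eta^2/4)\,2^{-d}.$$

This is a continuous family in $\mathcal P$. Every classifier has error rate at least $1/2$ under each $p_a$.

For $v\in\mathbb R^d$, write

$$w_j=v_j+\sum_{i>j}a_{ij}v_i,\qquad \|v\|_a=\sum_{j=0}^n\gamma^j|w_j|.\tag{4}$$

The inequalities $\sum_{i\ge j}|v_i|\le|w_j|+2\sum_{i>j}|v_i|$ give

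$$\|v\|_a\ge(\gamma/2)^n|v|.\tag{5}$$

Under $q_a$ we have $v\cdot X=\sum_j\gamma^jw_j\xi_j$, so that $|v\cdot X|\le\|v\|_a$. Moreover,

$$\Pr\nolimits_{q_a}\{|v\cdot X|<s\|v\|_a\}\le6ns\qquad(s>0).\tag{6}$$

To verify (6), we may take $\|v\|_a=1$ and $s<1/3$. If $\sum_{j\ge1}\gamma^j|w_j|\le1/3$, then $|v\cdot X|\ge1/3$ always. Otherwise $\gamma^j|w_j|\ge1/(3n)$ for some $j\ge1$. Conditioning on the other variables then gives (6), because the density of $\xi_j$ is at most one.

### Consequences of Stationarity

Let $S(\Theta)$ be the set of $a\in T$ for which $\Theta$ is stationary for $p_a$. For a unit vector $v$, let $M_v=\{z\in\mathcal Z:y\,v\cdot X\le\rho\}$. As in [6] and [7], we start from the fact that stationarity at a given $\Theta$ imposes only $k$ linear conditions on the distribution.

*Lemma 2:* If $S(\Theta)$ is nonempty, there are at most $N$ measurable sets $A_l\subset\mathcal Z$ such that

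1) every $M_v$ contains some $A_l$, up to a null set;

2) $q_a(A_l)\ge\eta^2/4$ for all $l$ and all $a\in S(\Theta)$.

*Proof:* Inequalities between functions are meant almost everywhere. Let $\mathcal F\subset L^1(\mathcal Z)$ be the span of the components of $H(\cdot,\Theta)$. Its members have mean zero under $p_a$ for every $a\in S(\Theta)$. Let $\mathcal E$ be the set of $z$ misclassified by $\Theta$, and put

$$\psi_v=1_{\mathcal E}-\tfrac12+\eta-\eta^{-1}1_{M_v}.$$

If $\Theta$ is stationary for $p\in\mathcal P$, then either $p(\mathcal E)<1/2-\eta$ or $p(M_v)>\eta$. In both cases $\int\psi_vp\le0$.

We first find $f_v\in\mathcal F$ with $f_v\ge\psi_v$. Let $h$ be a vector of basis functions of $\mathcal F$. The convex cone

$$\Big\{t\Big(\int hp,\int\psi_vp\Big):t>0,\ p\in\mathcal P\Big\}$$

is disjoint from the ray $\{0\}\times(0,\infty)$. Separating them gives $f\in\mathcal F$ and $\mu\ge0$, not both zero, with $\int(f-\mu\psi_v)p\ge0$ for all $p\in\mathcal P$. Thus $f\ge\mu\psi_v$. If $\mu=0$, then $f$ is nonnegative and has mean zero under a positive density, which forces $f=0$. Hence $\mu>0$, and we take $f_v=f/\mu$.

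All the $f_v$ belong to the closed convex set $B=\{f\in\mathcal F:f\ge-2/\eta\}$. This set contains zero. It is bounded, because $\int|f|p_a\le4/\eta$ for $f\in B$ and $a\in S(\Theta)$. By John's theorem [12], applied in the span of $B$, there are a function $f_0$ and an ellipsoid $B_0$ centered at zero with

$$f_0+B_0\subset B\subset f_0+kB_0.$$

Put $s=\eta^2/4$. Comparison of volumes shows that at most $(1+2k/s)^k\le N$ translates $f^{(l)}+sB_0$, with $f^{(l)}\in B$, cover $B$. Retain only the translates containing some $f_v$, and put $F_l=f^{(l)}+sf_0\in\mathcal F$.

If $f_v$ lies in the $l$th translate, then $F_l-f_v\in s(f_0+B_0)\subset sB$. Consequently,

$$F_l\ge f_v-\eta/2\ge\omega-\eta^{-1}1_{M_v},\qquad\text{where }\ \omega=1_{\mathcal E}-\tfrac12+\tfrac\eta2.\tag{7}$$

Define $A_l=\{F_l<\omega\}$. Then (7) gives 1), and it also gives $F_l\ge\omega-\eta^{-1}1_{A_l}$. Averaging this inequality under $p_a$, $a\in S(\Theta)$, we get $0\ge\eta/2-\eta^{-1}p_a(A_l)$. Hence $p_a(A_l)\ge\eta^2/2$, and 2) follows. ∎

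We next need a geometrical fact. A cone is called pointed when it contains no line.

*Lemma 3:* Suppose that $\mathbb R^m$, $m\ge2$, is covered by at most $N$ closed, convex, pointed cones $K_l$. There is a set $V$ of at most $N^m$ nonzero vectors such that every vector is a nonnegative combination of members of $V$ lying in one common cone $K_l$.

*Proof:* Choose linear functions $\ell_l$ positive on $K_l\setminus\{0\}$. Call a nonempty index set $I$ *intersecting* if $\bigcap_{l\in I}K_l\ne\{0\}$. For such an $I$, let $u_I$ be the shortest vector of this intersection in the hyperplane $\ell_{\min I}=1$. Let $V$ be the set of all the $u_I$.

Within that hyperplane, which has dimension $m-1$, the cones indexed by $I$ and the open ball $|u|<|u_I|$ have no common point. By Helly's theorem [12], at most $m$ of these sets already have no common point, and the ball must be among them. Thus $u_I$ is the unique shortest vector in the intersection of the hyperplane with $m-1$ of the cones, repetitions allowed. It follows that $|V|\le N\cdot N^{m-1}$.

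By compactness, there is $r>0$ such that, for every unit vector $v$ and $0\le s\le r$, the set

$$I(v,s)=\{l:\operatorname{dist}(v,K_l)\le s\}$$

is intersecting. On the unit sphere define

$$\Psi(v)=\int_0^r u_{I(v,s)}\,ds.$$

This map is continuous, since $I(v,s)=I(v',s)$ outside a set of $s$ of measure at most $N|v-v'|$. If $v\in K_l$, then $l\in I(v,s)$ for every $s$, so $\Psi(v)$ is a nonzero nonnegative combination of members of $V\cap K_l$. In particular, the segment from $v$ to $\Psi(v)$ avoids the origin.

Hence $\Psi/|\Psi|$ is homotopic to the identity of the sphere, and is therefore onto. Every nonzero vector is thus a positive multiple of some $\Psi(v)$. ∎

*Lemma 4:* For every $\Theta$ and every pair $j<i$, there is a number in $[0,1/2]$ which is not the coordinate $a_{ij}$ of any $a\in S(\Theta)$.

*Proof:* We may assume $S(\Theta)$ nonempty. For $a\in S(\Theta)$, use the sets of Lemma 2 to define linear functions

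$$\phi_{l,a}(v)=-\int_{A_l}y\,(v\cdot X)\,q_a\,dz.$$

They satisfy $\phi_{l,a}(v)\le\|v\|_a$ for all $v$.

Let $|v|=1$, and choose $l$ with $A_l\subset M_v$ up to a null set. This choice is independent of $a$. On $M_v$ we have $-y\,v\cdot X\ge|v\cdot X|-2\rho$. By (6) and Lemma 2, the inequality $|v\cdot X|\ge\eta^2\|v\|_a/(48n)$ holds on a part of $A_l$ having $q_a$-probability at least $\eta^2/8$. Using (3) and (5), we obtain

$$\phi_{l,a}(v)\ge2\kappa\|v\|_a-2\rho\ge\kappa\|v\|_a.$$

Therefore $\mathbb R^d$ is covered by the closed, convex, pointed cones

$$K_l=\{v:\phi_{l,a}(v)\ge\kappa\|v\|_a\ \text{ for all }a\in S(\Theta)\}.$$

Restrict these cones to the subspace with coordinates $0,\dots,j$ and $i$, and apply Lemma 3. We obtain a set $V$ of at most $N^d$ vectors, independent of $a$.

Now fix $a\in S(\Theta)$. In this subspace, choose $v$ with $v_i=1$ and $w_0=\dots=w_j=0$ in (4), by solving successively for $v_j,\dots,v_0$. The remaining $w$'s lie in $[0,1]$, so $\|v\|_a\le2\gamma^{j+1}$. Write $v=\sum_uc_uu$, where $c_u>0$ and the vectors $u\in V$ lie in one cone $K_l$. Then

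$$\kappa\sum_uc_u\|u\|_a\le\phi_{l,a}(v)\le2\gamma^{j+1}=2\gamma^{j+1}\sum_uc_uu_i.$$

Some $u\in V$ consequently satisfies $\kappa\|u\|_a\le2\gamma^{j+1}u_i$. It has $u_i>0$, since $u\ne0$. As $\|u\|_a\ge\gamma^j|u_j+a_{ij}u_i|$, we conclude that

$$|a_{ij}+u_j/u_i|\le2\gamma/\kappa.$$

The possible values of $a_{ij}$ are thus covered by intervals of total length at most $4\gamma N^d/\kappa=4/9<1/2$. ∎

### Completion of the Proof

We shall use one coordinate of $T$ for each of $k+1$ families of disjoint subsets of $\Omega$. Such decompositions are a standard device of dimension theory; see Ostrand [13].

*Proof of Theorem 1:* Number the coordinates of $T$ from $1$ to $D$. By Lemma 4, (R1), and the compactness of $T$, each point of $\Omega$ has a neighborhood $U$ and numbers $c_1,\dots,c_D\in[0,1/2]$ such that

$$a_m\ne c_m\quad\text{for all }m,\text{ whenever }\Theta\in U\text{ and }a\in S(\Theta).\tag{8}$$

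Every open cover of a subset of $\mathbb R^k$ has a locally finite open refinement in which no point belongs to more than $k+1$ sets [14]. Let $\{U_\alpha\}$ be such a refinement, with associated numbers $c_m^\alpha$, and let $\{\chi_\alpha\}$ be a subordinate partition of unity. For each finite nonempty index set $\sigma$, choose $\alpha(\sigma)\in\sigma$ and put

$$\lambda_\sigma=\max\Big(0,\ \min_{\alpha\in\sigma}\chi_\alpha-\max_{\alpha\notin\sigma}\chi_\alpha\Big),$$

where an empty maximum is zero. These functions are continuous and form a locally finite family.

At every point some $\lambda_\sigma$ is positive. If $\lambda_\sigma(\Theta)>0$, then $\Theta\in U_{\alpha(\sigma)}$ and $|\sigma|\le k+1\le D$. Furthermore, $\sigma$ then consists of the indices of the $|\sigma|$ largest values $\chi_\alpha(\Theta)$, so at most one $\sigma$ of each size has $\lambda_\sigma(\Theta)>0$. Hence

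$$\tau_m(\Theta)=\sum_{|\sigma|=m}c_m^{\alpha(\sigma)}\,\frac{\lambda_\sigma(\Theta)}{\max_{\sigma'}\lambda_{\sigma'}(\Theta)}\qquad(1\le m\le D)$$

defines a continuous map $\tau:\Omega\to T$.

Given $\Theta$, take $\sigma$ attaining the maximum, and let $m=|\sigma|$. Then $\tau_m(\Theta)=c_m^{\alpha(\sigma)}$, so $\tau(\Theta)\notin S(\Theta)$ by (8). This holds for every $\Theta$, contrary to (R2). ∎

*Corollary 1:* Suppose that a loss with fewer than $n(n+1)/2$ parameters satisfies (R1) and the unimodality condition a) of Lemma 1. Then, for each $0<\eta<1/2$, there is a distribution in $\mathcal P$ under which the global minimizer of the risk satisfies (2).

## IV. A Rule That Learns Its Gain Matrix

Let $\Theta=(b,G)$, where $b\in\mathbb R^d$ and $G$ is a symmetric positive-definite $d\times d$ matrix. There are $D+2d$ parameters. Put $C=G^{-1}$ and $W=Cb$, and use the linear discriminant function $g=W\cdot X$.

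Fix $0<\delta<1/3$, and put $\theta=\delta^2/(3d)$. For a pattern $(x,y)$, define

$$Z=\frac{yX}{\sqrt{X^TCX}},\qquad m=W\cdot Z.$$

Let $\varphi(m)$ equal $1$ for $m\le0$, $1-m/\theta$ for $0\le m\le\theta$, and $0$ for $m\ge\theta$. The rule is

$$b'=b+\epsilon\varphi(m)\Big(Z-\frac bd\Big),\qquad G'=G+\epsilon\varphi(m)\Big(ZZ^T-\frac Gd\Big),\tag{9}$$

where $0<\epsilon\le\theta$. With $h=\epsilon\varphi(m)$ and $q=1-h/d$, it can be written

$$W'=W+\frac{h(1-m)}{q+h}\,CZ,\qquad C'=\frac1q\Big(C-\frac{h}{q+h}\,CZZ^TC\Big).$$

Thus $C$ plays the part of the gain matrix of [1], although it is learned by a different law. One step requires $O(n^2)$ arithmetic operations.

The ingredients have several precedents. The stationarity equations are weighted variants of those for Tyler's scatter matrix [15] and the Hettmansperger–Randles median [16]. Normalization of this kind was used for linear threshold functions by Forster [17], and for approximate centerpoints by Cherapanamjeri [18]. Without normalization and forgetting, (9) is close to the second-order perceptron [19]. Self-normalized rank-one changes of a metric have recently been applied by Cai *et al.* [20] to inverse optimization with corrupted feedback.

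*Theorem 2:* The rule (9) is regular. Under any distribution $p$ on $\mathbb R^n\times\{\pm1\}$, with or without a density, every stationary point satisfies

$$e(\Theta;p)\le\frac{2(n+1)}{1-\delta}\,e_0(p).\tag{10}$$

*Proof:* Let $\Theta$ be stationary, and let $\bar\varphi$ be the average of $\varphi(m)$. Since $e(\Theta;p)\le\bar\varphi$, we may assume $\bar\varphi>0$. Let $\mu=\varphi p/\bar\varphi$, and put $u=G^{-1/2}Z$ and $\beta=G^{-1/2}b$. Then $|u|=1$ and $m=\beta\cdot u$. Stationarity reads

$$\mathbb E_\mu u=\beta/d,\qquad \mathbb E_\mu uu^T=I/d.$$

In particular, $|\beta|^2=d\,\mathbb E_\mu m\le d\theta\le\delta^2$.

For any $v\ne0$, put $t=u\cdot G^{1/2}v/|G^{1/2}v|$. This variable lies in $[-1,1]$ and has the sign of $y\,v\cdot X$. It satisfies

$$t^2-t\le2\cdot1_{\{t<0\}}.\tag{11}$$

The left side has $\mu$-average at least $(1-\delta)/d$. Hence the error rate of $v$ under $p$ is at least $\bar\varphi(1-\delta)/(2d)$, which proves (10).

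Property (R1) holds because the learning function is continuous. To prove (R2), let $p_a$ and $\tau$ be given, and let $\mu_\Theta$ be the probability density proportional to $\varphi(m)p_{\tau(\Theta)}$. For each $x$, at least one of the two classes has $\varphi(m)=1$. Therefore the densities $\mu_\Theta$ are uniformly bounded and depend continuously on $\Theta$. Consider Tyler's objective

$$\Phi_\Theta(A)=\mathbb E_{\mu_\Theta}\log(X^TAX)$$

on positive-definite matrices of determinant one.

The integral of $\big|\log|v\cdot X|\big|$ over the cube is bounded uniformly in unit vectors $v$. Hence $\Phi_\Theta(A)\ge\log\lambda_{\max}(A)-c$, with $c$ independent of $\Theta$, while $\Phi_\Theta(I)\le\log d$. Minimizers therefore exist and lie in a fixed compact set.

Any two distinct matrices in the domain can be written $BB^T$ and $Be^LB^T$, with $L$ diagonal, nonzero, and of trace zero. For almost every $x$, the function

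$$s\mapsto\log\sum_ie^{sL_{ii}}(B^TX)_i^2$$

is strictly convex. The minimizer $A(\Theta)$ is thus unique, and by compactness it is continuous in $\Theta$.

Put $\hat Z=yX/\sqrt{X^TA(\Theta)X}$. The Lagrange condition for the minimum is $A(\Theta)^{-1}=d\,\mathbb E_{\mu_\Theta}\hat Z\hat Z^T$. The continuous map

$$\Theta\mapsto\big(d\,\mathbb E_{\mu_\Theta}\hat Z,\ A(\Theta)^{-1}\big)$$

takes the convex set $\Omega$ into a compact subset of $\Omega$. Brouwer's theorem on the convex hull of that subset gives a fixed point. By (9), this point is stationary for $p_{\tau(\Theta)}$. ∎

Theorems 1 and 2 together give the following.

*Corollary 2:* Let $k^*(n)$ be the least number of parameters of a regular rule for which $e(\Theta;p)/e_0(p)$ is bounded over all $p\in\mathcal P$ and their stationary points. Then

$$\frac{n(n+1)}2\le k^*(n)\le\frac{n(n+1)}2+2(n+1).$$

## V. Dynamical Behavior of the Rule

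We do not assert that (9) converges to a stationary point. Its errors can nevertheless be bounded directly, with no assumption on how the patterns are generated.

*Theorem 3:* Start (9) from $b=0$, $G=I$, and present any finite sequence of labeled patterns. Let $M$ be the number of errors. For any unit vector $v^*$ and $0<\rho<1$, let $M^*$ be the number of patterns with $y\,v^*\cdot X\le\rho|X|$. Then

$$M\le\frac{2(n+1)}{1-3\delta}\Big(M^*+\frac1\epsilon\log\frac4\rho\Big).\tag{12}$$

For fixed $\delta$ and $\epsilon=\theta$, this is $O(nM^*+n^2\log(4/\rho))$.

*Proof:* Each step has the form $b'=qb+hZ$, $G'=qG+hZZ^T$. In coordinates where $G=I$ and $Z$ is a coordinate vector, we calculate

$$b'^TG'^{-1}b'=q\,b^TG^{-1}b+\frac{2qhm+h^2-qhm^2}{q+h}\le q\,b^TG^{-1}b+3\theta h.$$

Here we used $q+h\ge1$, $h\le\theta$, and $m\le\theta$ whenever $h>0$. Since $3\theta h=(1-q)\delta^2$, induction gives $b^TG^{-1}b\le\delta^2$ at all times.

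For a fixed $v\ne0$, put

$$r=\sqrt{v^TGv},\qquad U=r-\tfrac12\,b\cdot v,\qquad t=Z\cdot v/r.$$

Then $|t|\le1$ and $|b\cdot v|\le\delta r$, so $U/r$ lies between $1-\delta/2$ and $1+\delta/2$. One step gives

$$r'=r\sqrt{q+ht^2}\le r\Big(1-\frac h{2d}+\frac{ht^2}2\Big),\qquad b'\cdot v=q\,b\cdot v+hrt.$$

It follows that

$$U'-U\le\frac{hr}2\Big(t^2-t-\frac{1-\delta}d\Big).$$

Using (11) and $(1-\delta)/(1+\delta/2)\ge1-3\delta/2$, we obtain

$$\log\frac{U'}U\le\frac{\epsilon\,1_{\{t<0\}}}{1-\delta/2}-\frac{h(1-3\delta/2)}{2d}.\tag{13}$$

Let $s$ be the sum of the $h$'s over the sequence. Every error has $h=\epsilon$, so $s\ge\epsilon M$. From $\log(1+w)\ge w-w^2$ for $|w|\le1/2$, we have

$$\log\frac{\det G'}{\det G}=(d-1)\log q+\log(q+h)\ge-h^2.$$

The largest eigenvalue of the final matrix $G$ is therefore at least $\exp(-\epsilon s/d)$.

Let $u$ be a corresponding unit eigenvector. For one of the two vectors $v=v^*\pm\rho u$, the final value of $r$ is at least $\rho\exp(-\epsilon s/(2d))$, and the final value of $U$ is at least half as large. The initial value of $U$ is $|v|\le2$. For this $v$, the event $t<0$ occurs only at patterns counted by $M^*$. Since (13) holds for every nonzero $v$, summation gives

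$$-\log\frac4\rho-\frac{\epsilon s}{2d}\le\frac{\epsilon M^*}{1-\delta/2}-\frac{s(1-3\delta/2)}{2d}.$$

Now (12) follows from $s\ge\epsilon M$, $\epsilon\le\delta/2$, and $(1-2\delta)(1-\delta/2)\ge1-3\delta$. ∎

*Corollary 3:* Let the patterns in Theorem 3 be drawn independently from any distribution $p$. With probability one, the upper limit of the error frequency is at most $2(n+1)e_0(p)/(1-3\delta)$.

*Proof:* Choose a sequence of pairs $(v^*,\rho)$ along which $\Pr\{y\,v^*\cdot X\le\rho|X|\}$ tends to $e_0(p)$. Apply (12) and the strong law of large numbers to each pair. ∎

A standard example shows that the coefficient of $M^*$ in (12) is best possible within a factor of about two among deterministic rules with linear discriminant functions. Give class $+1$ to the $n+1$ vertices of a simplex and class $-1$ to its centroid. Every weight vector errs on one of these patterns, and we may always present such a pattern. Some pattern then occupies at most a fraction $1/(n+2)$ of the sequence, and the others are separable with a fixed margin. The coefficient must therefore be at least $n+2$.

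## VI. Conclusion

We have shown that $n^2/2+O(n)$ parameters are necessary and sufficient for a regular learning rule to have, under all distributions, only stationary points whose error rate is within a bounded factor of that of the best hyperplane. Within this class of rules, no choice of loss or of nonlinear discriminant function can make up for a shortage of parameters, whereas one learned gain matrix is enough.

The lower bound has limits. It uses (R2), and it does not cover corrections formed from products of several patterns. The bad stationary point is the global minimum in the unimodal case, but in general it may be unstable. The margin in Theorem 1 is also much smaller than those in the bounds known for convex losses [2]–[4].

Some problems remain. The exact value of $k^*(n)$ is undetermined, as is the best coefficient of $M^*$ attainable with $O(n^2)$ operations per pattern. Finally, the rule (9) was not derived from a loss, and we do not know whether descent on a loss can give a bound such as (10).
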